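# Provably Efficient Criteria for Second-Order MeanFlow: A Short Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency theorem of Cao, Chen, Song and Zhang says that Second-Order MeanFlow on an $n\times n$ image can be approximated to within $1/\mathrm{poly}(n)$ in time $n^{2+o(1)}$, provided that $d=O(\log n)$ and $R=o(\sqrt{\log n})$. Its proof uses the fast attention theorem of Alman and Song, which relies on optimal polynomial approximation, together with perturbation lemmas for the individual layers. We give a one-page proof that uses none of these results. We truncate the exponential series at one explicit degree, for which a one-line estimate gives rank $n^{o(1)}$ and another gives error $n^{-\omega(1)}$. Such an error survives any polynomial amplification, so a single induction over scalar operations and normalizations handles the entire sampler. The resulting algorithm is deterministic and meets every inverse-polynomial accuracy at once.

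## 1 Introduction

Flow Matching [LCB+23] generates data by following a learned velocity field. MeanFlow [GDB+25] learns an average of that field, so a few steps suffice. Cao, Chen, Song and Zhang [CCSZ25] add an average acceleration term and call the result Second-Order MeanFlow. They derive its consistency identities by calculus and place its sampler in $\mathsf{TC}^0$ by composing known circuit bounds.

Their final result, [CCSZ25, Theorem 5.8], is the subject of this paper. It lowers the inference time from $n^{4+o(1)}$ to $n^{2+o(1)}$ at the price of a $1/\mathrm{poly}(n)$ error. Its proof is spread over several papers: a polynomial from [AA22], an attention algorithm from [AS23], and error lemmas from [KLL+25, CGK+25]. This suggests a question:

> *How much of this machinery does the almost quadratic time algorithm need?*

We show that the exponential series and the multinomial theorem suffice. Our contributions are as follows:

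- **One Explicit Degree (Lemma 3.1).** A single choice of Taylor degree makes the rank subpolynomial and the error superpolynomially small.
- **One Induction (Lemma 3.4).** We track absolute errors only. No perturbation lemma for softmax, attention or MLP layers is needed.
- **The Full Theorem (Theorem 3.5).** We obtain time $O(n^{2+o(1)})$ in the same range of $d$ and $R$, with error $n^{-\omega(1)}$ through all blocks and sampling steps.

Taylor features are classical [GS91, CKS11], and Schröder and Mackey [SM26] obtained superpolynomial accuracy for a single attention layer. Chiang [Chi25] propagates errors operation by operation in a different setting. What we add is the choice of degree, its two estimates, and the short end-to-end argument they allow.

**Roadmap.** Section 2 defines the model and the hypotheses. Section 3 gives the algorithm, three lemmas and the main theorem. Section 4 compares the proof with earlier ones, and Section 5 concludes. The lemmas are proved in Appendix B.

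## 2 Preliminary

This section fixes notation, recalls the sampler, and collects the hypotheses of the theorem.

### 2.1 Notation

An image has $N:=n^2$ tokens with $d$ channels each, and $D:=d+2$. We write $\|M\|_\infty$ for the largest absolute entry of $M$, and $\mathbf 1$ for the all-ones vector. The symbol $\|$ between matrices concatenates columns. Scalar functions act on matrices entrywise, and logarithms are natural. For $\alpha\in\mathbb Z_{\ge0}^D$ we put $|\alpha|:=\sum_l\alpha_l$, $\alpha!:=\prod_l\alpha_l!$ and $x^\alpha:=\prod_lx_l^{\alpha_l}$.

As in [AS23], time is measured on a real RAM. Square roots, which layer normalization needs, have unit cost. Throughout, $n$ is sufficiently large.

### 2.2 Second-Order MeanFlow Formation

We first recall the backbone network.

**Definition 2.1** (ViT, as in [CCSZ25, Appendix B.3]). For $X\in\mathbb R^{N\times D}$, let $\mu_i$ and $\sigma_i$ be the mean and standard deviation of row $i$. Define
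$$
\mathsf{LN}(X)_{i,l}:=\frac{X_{i,l}-\mu_i}{\sigma_i},\qquad
\mathsf{MLP}(X):=XW+\mathbf 1b^\top,\qquad
\mathsf{Attn}(X):=\operatorname{diag}(A\mathbf 1)^{-1}AV,
$$
where $(Q,K,V):=(XW_Q,XW_K,XW_V)$ and $A:=\exp(QK^\top)$. The entries of $QK^\top$ are called *logits*. A *block* maps $X$ to $Y+\mathsf{MLP}(\mathsf{LN}(Y))$, where $Y:=X+\mathsf{Attn}(\mathsf{LN}(X))$. A $\mathsf{ViT}$ is a composition of $m$ blocks, each with its own weights.

The sampler combines two such networks.

**Definition 2.2** (Sampler, as in [CCSZ25, Definition 4.2]). Let $1\ge t_1>\dots>t_T\ge0$ and $Z_1\in\mathbb R^{N\times d}$. For $i=2,\dots,T$, put $h_i:=t_i-t_{i-1}$ and $X_i:=Z_{i-1}\,\|\,t_i\mathbf 1\,\|\,t_{i-1}\mathbf 1$, and let
$$
Z_i:=Z_{i-1}+h_i\,\mathsf{ViT}_1(X_i)_{*,1:d}+\tfrac12h_i^2\,\mathsf{ViT}_2(X_i)_{*,1:d}.
$$
The output is $Z_T$. We call this computation the *exact run*.

### 2.3 Hypotheses

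Theorem 5.8 of [CCSZ25] inherits its hypotheses from the statements that precede it. We list them here, in a weaker form.

**Assumption 2.3.** The numbers $m$ and $T$ are constants. For a known bound $R=R(n)$ and a constant $c\ge1$, the exact run satisfies the following conditions.

- **(a)** Every logit has magnitude at most $R^2$.
- **(b)** The entries of $Z_1$ and of all weights and biases have magnitude at most $n^c$.
- **(c)** Let $X$ be the input of an $\mathsf{LN}$ layer. If $\|X'-X\|_\infty\le n^{-c}$, then $\mathsf{LN}(X')$ is defined and $\|\mathsf{LN}(X')-\mathsf{LN}(X)\|_\infty\le n^c\|X'-X\|_\infty$.

**Remark 2.4** (Relation to the original hypotheses).

- The parameter $R$ enters [CCSZ25] through Definition 5.1 and Theorem 5.2, both quoted from [AS23]. There the attention matrix is $\exp(Q_0K_0^\top/D)$ with $\|Q_0\|_\infty,\|K_0\|_\infty\le R$, which gives (a). The attention formula of [CCSZ25] does not display the factor $1/D$, so we regard it as part of $W_Q$. This reading is necessary: if $R$ bounds only the unscaled $Q$ and $K$, the theorem contradicts the Strong Exponential Time Hypothesis (SETH). See Proposition C.3.
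- Lemma 5.7 of [CCSZ25] assumes (b) with $R$ in place of $n^c$. It assumes (c) with Lipschitz factor $1$ and for all perturbations. Our version of (c) holds whenever the rows being normalized have standard deviation at least $1/\mathrm{poly}(n)$. See Fact C.1.
- Theorem 5.8 does not mention $m$ or $T$. We take them to be constants, as in [CCSZ25, Section 4]. The original error analysis is carried out for one block in one step.

## 3 Provably Efficient Criteria

Section 3.1 defines the algorithm. Section 3.2 bounds its running time and Section 3.3 its error. Section 3.4 combines the two bounds. In this section, $d=O(\log n)$ and $R=o(\sqrt{\log n})$.

### 3.1 Approximate Attention Computation

Let $B:=R^2+1$, so that $B=o(\log n)$. Define $u>0$, the degree $g$ and the polynomial $P$ by
$$
B=e^{-u^2}\log n,\qquad g:=\Big\lfloor\frac{\log n}{u}\Big\rfloor,\qquad P(s):=\sum_{j=0}^g\frac{s^j}{j!}.
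$$
The hypothesis on $R$ says exactly that $u\to\infty$. Our first lemma shows that this degree is large enough for accuracy and small enough for speed.

**Lemma 3.1** (Choice of degree, proved in Appendix B.1). *The following hold.*

- **Part 1.** *If $|s|\le B$, then $|e^s-P(s)|\le n^{1-u}$.*
- **Part 2.** *The number $r:=\binom{D+g}{g}$ satisfies $r\le n^{o(1)}$.*

There are exactly $r$ multi-indices $\alpha\in\mathbb Z_{\ge0}^D$ with $|\alpha|\le g$. They index the features in the next definition.

**Definition 3.2** (Fast run). Given $Q,K,V$, define $\Phi,\Psi\in\mathbb R^{N\times r}$ by
$$
\Phi_{i,\alpha}:=Q_{i,*}^\alpha/\alpha!,\qquad\Psi_{i,\alpha}:=K_{i,*}^\alpha\qquad(|\alpha|\le g).
$$
The *fast run* follows Definition 2.2, but every attention layer returns
$$
\operatorname{diag}\big(\Phi(\Psi^\top\mathbf 1)\big)^{-1}\big(\Phi(\Psi^\top V)\big),
$$
evaluated in the order shown by the parentheses. Its output is denoted by $Z_T'$.

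### 3.2 Inference Runtime

Next, we identify what the fast run computes and what it costs.

**Lemma 3.3** (Runtime, proved in Appendix B.2). *We have $\Phi\Psi^\top=P(QK^\top)$, so the fast run evaluates the sampler with $P$ in place of $\exp$. It takes time $mT\cdot n^{2+o(1)}$.*

### 3.3 Analysis of Error Propagation

Then, we bound the effect of this substitution on the output.

**Lemma 3.4** (End-to-end error, proved in Appendix B.3). *Under Assumption 2.3, the fast run never divides by zero, and*
$$\|Z_T'-Z_T\|_\infty\le n^{O(1)-u}.$$
*The constant in the exponent depends only on $c$, $m$ and $T$.*

### 3.4 Almost Quadratic Time Algorithm

We can now prove the main theorem.

**Theorem 3.5** (Almost quadratic time algorithm, cf. [CCSZ25, Theorem 5.8]). *Let $d=O(\log n)$ and $R=o(\sqrt{\log n})$, and let Assumption 2.3 hold. A deterministic algorithm computes the output of Second-Order MeanFlow in time $O(n^{2+o(1)})$ with entrywise error $n^{-\omega(1)}$. In particular, for every constant $C$, the error is at most $n^{-C}$ for all large $n$.*

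*Proof.* The algorithm is the fast run. Lemma 3.3 gives the time bound. Lemma 3.4 gives the error bound, since $u\to\infty$. $\square$

## 4 Discussion

This section explains which parts of the earlier arguments disappear, and why.

**Why Is the Proof Shorter?** The table lists the ingredients of the two proofs.

| Task | Proof in [CCSZ25] and its references | This paper |
|---|---|---|
| Approximate $\exp$ | Optimal-degree polynomials [AA22], converted to relative error [AS23] | One tail estimate for the exponential series |
| Choose the degree | A maximum of two terms, depending on the target error | $g=\lfloor(\log n)/u\rfloor$ for all targets |
| Normalize attention | Two relative-error lemmas [AS23] | Row sums are at least $2$ |
| Propagate the error | Lemmas for attention [KLL+25], for the MLP [CGK+25], and for the layer [CCSZ25] | One induction |

Substituting a Taylor polynomial into the old proof would simplify only the first row. The other savings come from two observations. First, an error of $n^{-\omega(1)}$ allows us to lose a polynomial factor at every stage, so no error budget has to be divided among the layers. Second, all attention weights lie in $[1/n,n]$. The exponential and the division in softmax are therefore polynomially Lipschitz on their own, and softmax needs no separate treatment.

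**Why Analyze the Unfactored Product?** We use $\Phi$ and $\Psi$ only to count operations. The error analysis works with $P(QK^\top)$, which is the same matrix. In contrast, the bound in [CCSZ25, Lemma 5.7] contains the rank and the factor $R^{g+2}$, where $g$ is the degree used there. That degree is $\Omega(R^2)$, so the factor is superpolynomial when, for example, $R^2=\log n/\log\log\log n$. Lemma 3.4 has no such factor and covers the whole range $R=o(\sqrt{\log n})$.

## 5 Conclusion

The efficiency theorem for Second-Order MeanFlow follows from a truncated exponential series, a count of monomials and one induction. The induction uses very little about the sampler. It applies to any constant-depth computation built from the five operations in Appendix B.3 under the same bounds.

---

# Appendix

**Roadmap.** Appendix A reviews related work. Appendix B proves the three lemmas of Section 3 and cites no outside result. Appendix C justifies two claims in Remark 2.4 and is not used in the proof of Theorem 3.5.

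## A Related Work

**Fast Attention.** Truncated expansions of exponential kernels go back at least to the fast Gauss transform [GS91]. The monomial features in Definition 3.2 are the Taylor features of [CKS11], and reordering the matrix products is the idea behind linear attention [KVPF20]. Taylor features are applied to attention in [NPD24, HK26]. Alman and Song [AS23] identified the threshold $R=\Theta(\sqrt{\log n})$, and our algorithm is theirs with a different polynomial.

The closest single-layer analysis is that of Schröder and Mackey [SM26], whose randomized Nyström method has superpolynomially small error in almost linear time. They choose a Taylor degree through the Lambert $W$ function and bound the rank by an entropy estimate. They also control the normalization through a lower bound on the attention weights. Our Lemma 3.1 replaces their degree and rank estimates by two Chernoff-type inequalities at one explicit degree. Further limits on fast attention are proved in [GHS+25, HAP+26].

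**Error Propagation.** Layerwise analyses of fast attention appear in [LSS+24, KLL+25, CGK+25, CCSZ25]. The closest precedent for Lemma 3.4 is [Chi25, Theorem 14], which approximates transformers in $\mathsf{TC}^0$ by an induction over operations. That proof has a separate estimate for softmax and does not concern subquadratic attention. Using errors that absorb every polynomial factor is the familiar device of negligible functions from cryptography.

## B Provably Efficient Criteria

This appendix proves Lemmas 3.1, 3.3 and 3.4, in that order.

### B.1 Choice of Degree

*Proof of Lemma 3.1.* **Part 1.** For $|s|\le B$ we have
$$
|e^s-P(s)|\le\sum_{j>g}e^{-u^2j}\frac{(\log n)^j}{j!}\le n^{-u}\sum_{j\ge0}\frac{(\log n)^j}{j!}=n^{1-u},
$$
where the first step uses $B=e^{-u^2}\log n$, and the second uses $j>(\log n)/u$ for every integer $j>g$.

**Part 2.** The number $ru^{-g}$ is one term in the binomial expansion of $(1+1/u)^{D+g}$. Hence
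$$
\log r\le g\log u+\frac{D+g}{u}=O\Big(\frac{1+\log u}{u}\Big)\log n=o(\log n),
$$
where the second step uses $g\le(\log n)/u$ and $D=O(\log n)$, and the last uses $u\to\infty$. $\square$

### B.2 Inference Runtime

*Proof of Lemma 3.3.* For $q,k\in\mathbb R^D$, the multinomial theorem gives
$$\frac{\langle q,k\rangle^j}{j!}=\sum_{|\alpha|=j}\frac{q^\alpha k^\alpha}{\alpha!}.$$
Summing over $j\le g$ yields $P(QK^\top)=\Phi\Psi^\top$.

Each of the $2Nr$ entries of $\Phi$ and $\Psi$ costs $O(D+g)$ operations. The products in Definition 3.2 cost $O(NrD)$, and the rest of a block costs $O(ND^2)$. Since $N=n^2$, $D+g=O(\log n)$ and $r\le n^{o(1)}$, each of the $2m(T-1)$ blocks takes time $n^{2+o(1)}$. $\square$

### B.3 Error Bound between the Fast and Exact Runs

*Proof of Lemma 3.4.* The exact run starts from $Z_1$, the weights and biases, and the numbers $t_i$, $h_i$ and $h_i^2/2$. It consists of a constant number of stages, each applying one of five operations in parallel:

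- a sum of at most $N+D$ numbers;
- a product of two numbers;
- $\mathsf{LN}$;
- the exponential of a logit;
- the reciprocal of a row sum of $A$.

For example, a matrix product is a stage of products followed by a stage of sums. By Lemma 3.3, the fast run has the same output as this computation with $P$ in place of $\exp$. Let $x'$ denote the number that replaces $x$ under this substitution.

We show by induction over the stages that every number $x$ satisfies
$$
|x|\le n^{O(1)}\qquad\text{and}\qquad|x'-x|\le n^{O(1)-u}.\tag{1}
$$
The constants in the exponents depend only on $c$ and the index of the stage. Since $u\to\infty$, (1) implies $|x'-x|\le n^{-c}\le1$.

The starting values satisfy (1) by (b), with $x'=x$. Each operation preserves (1):

1. **Sum.** The magnitude and the error grow by a factor of at most $N+D$.

2. **Product.** We have $x'y'-xy=(x'-x)y'+x(y'-y)$ and $|y'|\le|y|+1$.

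3. **Layer normalization.** Every output row has Euclidean norm $\sqrt D$. By (c), the error grows by a factor of at most $n^c$.

4. **Exponential.** By (a), a logit $s$ satisfies $|s|,|s'|\le R^2+1=B\le\log n$. Thus $e^s\le n$. By Part 1 of Lemma 3.1 and the mean value theorem,
$$
|P(s')-e^s|\le|P(s')-e^{s'}|+|e^{s'}-e^s|\le n^{1-u}+n|s'-s|.
$$

5. **Reciprocal.** A row sum of $A$ satisfies $w\ge Ne^{-B}\ge n\ge2$, so $w'\ge1$. Hence $1/w\le1$ and $|1/w'-1/w|\le|w'-w|$.

Cases 3 and 5 also show that no division by zero occurs. Applying (1) to the entries of $Z_T$ proves the lemma. $\square$

## C The Role of the Hypotheses

Appendix C.1 gives a checkable condition for (c). Appendix C.2 shows that the scaling behind (a) cannot be dropped.

### C.1 Layer Normalization

**Fact C.1.** *Suppose every row of $X$ has standard deviation at least $\sigma>0$, and $\varepsilon:=\|X'-X\|_\infty\le\sigma/2$. Then*
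$$\|\mathsf{LN}(X')-\mathsf{LN}(X)\|_\infty\le2(2+\sqrt D)\,\varepsilon/\sigma.$$
*In particular, $\sigma\ge1/\mathrm{poly}(n)$ implies (c).*

*Proof.* Let $y$ and $y'$ be row $i$ of $X$ and $X'$ after centering, so that $\|y'-y\|_\infty\le2\varepsilon$. Standard deviation is a seminorm bounded by $\|\cdot\|_\infty$. Hence $|\sigma_i'-\sigma_i|\le\varepsilon$ and $\sigma_i'\ge\sigma/2$. The claim follows from $\|y/\sigma_i\|_\infty\le\sqrt D$ and
$$
\frac{y'}{\sigma_i'}-\frac y{\sigma_i}=\frac{y'-y}{\sigma_i'}+\frac y{\sigma_i}\cdot\frac{\sigma_i-\sigma_i'}{\sigma_i'}.\qquad\square
$$

### C.2 Scaling of the Logits

We use the lower bound of Alman and Song with exponent $3/2$.

**Theorem C.2** ([AS23, Theorem 1.3]). *Under SETH, there are constants $C,C_a,C_b>0$ for which the following task cannot be solved in time $O(M^{3/2})$. The input is $Q_0,K_0,V_0\in\mathbb R^{M\times\ell}$, where $\ell=C\log M$ and all entries have magnitude at most $C_b\sqrt{\log M}$. The goal is to compute $\operatorname{diag}(A_0\mathbf 1)^{-1}A_0V_0$ to entrywise error $M^{-C_a}$, where $A_0=\exp(Q_0K_0^\top/\ell)$.*

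We embed this task in one sampling step.

**Proposition C.3.** *Replace (a) by $\|Q\|_\infty,\|K\|_\infty,\|V\|_\infty\le R$, with $Q,K,V$ as in Definition 2.1. Under SETH, there is then a constant $a$ such that error $n^{-a}$ cannot be achieved in time $n^{2+o(1)}$. This holds even for $d=O(\log n)$, $R=O(1)$, $m=1$ and $T=2$.*

*Proof.* **Part 1: The input.** Take an instance of Theorem C.2. Let $n:=\lceil\sqrt M\rceil$, so that $M\le N\le4M$, and let $R:=\max\{1,C_b/\sqrt C\}$. For $i\le M$, define
$$
y_i:=\frac{(Q_0\,\|\,K_0\,\|\,V_0)_{i,*}}{R\sqrt\ell}\;\Big\|\;1\;\in[-1,1]^{3\ell+1}.
$$
For $i>M$, let $y_i:=0$. With squares and square roots taken entrywise, let row $i$ of $Z_1$ be
$$
\Big(y_i,\,-y_i,\,\sqrt{1-y_i^2},\,-\sqrt{1-y_i^2},\,0,\,-1\Big).
$$
Take $t_1=1$ and $t_2=0$. Every row of $X_2$ has mean $0$ and variance $1/2$, so $\mathsf{LN}(X_2)=\sqrt2X_2$.

**Part 2: The weights.** In $\mathsf{ViT}_1$, let $W_Q,W_K,W_V$ select and rescale coordinates so that
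$$
Q=\frac{Q_0}{\sqrt\ell},\qquad K=\frac{K_0}{\sqrt\ell},\qquad V=\frac1{10}\Big(\frac{V_0}{R\sqrt\ell}\;\Big\|\;\mathbf 1\Big),
$$
each padded with zero rows and columns. Set all other weights and biases to zero. The modified (a) and condition (b) hold. Attention outputs have entries of magnitude at most $1/10$, so every row entering $\mathsf{LN}$ has standard deviation at least $1/\sqrt2-1/10$. Thus (c) holds by Fact C.1.

**Part 3: The output.** We have $Z_2=Z_1/2-H_{*,1:d}$, where $H$ is the attention output in $\mathsf{ViT}_1$. Fix $i\le M$. The entry $H_{i,\ell+1}$ is one tenth of the attention mass on the first $M$ tokens. Each of these tokens has weight at least $M^{-C_b^2}$, and each of the at most $3M$ other tokens has weight $1$. Hence $H_{i,\ell+1}\ge M^{-C_b^2}/40$.

Row $i$ of the answer in Theorem C.2 equals $R\sqrt\ell\,H_{i,1:\ell}/H_{i,\ell+1}$. For a large enough constant $a$, error $n^{-a}$ in $Z_2$ therefore gives error at most $M^{-C_a}$ in this answer. Time $n^{2+o(1)}=M^{1+o(1)}$ would contradict Theorem C.2. $\square$
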